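\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\rt}{\rho_{\rm T}}
\newcommand{\ra}{\rho_{\rm A}}
\newcommand{\ro}{r_{\rm T}}
\newcommand{\rc}{r_{\rm cap}}
\newcommand{\tm}{\theta_{\max}}
\newcommand{\uvec}{\hat{\mathbf{u}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Simple Proof of the Capture Bounds for Sequential Target Defense in Conical Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
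\maketitle

\begin{abstract}
We revisit the game of Pourghorban and Maity in which one defender guards a convex conical target against slower, sensing-limited attackers that arrive one at a time. For their model of play, in which the defender engages with the Apollonius circle tangent to the target and restarts from the target center after every breach, they bound the expected capture percentage by two Markov chains. We give a short, self-contained proof of both bounds for that model, with the same parametric assumptions and constants and for any number of arrivals. The geometry reduces to the convexity of one set, so no formula for the maximum capture angle is needed. The comparison with the Markov chains reduces to shifting the index of one sum.
\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{S}{equential} target defense is difficult because each capture decides where the defender stands when the next attacker arrives. Around a circular target all capture locations are equivalent under rotation, and two states describe the whole game. A cone has no such symmetry. The chance of the next capture varies with the defender's radius and angle, and the game evolves on a continuum of states.

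The main analytical result of Pourghorban and Maity \cite[Lemmas 4 and 5]{cone} is that two-state chains still bound the expected capture percentage of their algorithm from below and above. This paper gives a simpler proof of that result, which appears below as Theorem~\ref{thm:main}.

\subsection{Key Related Works}
The circular game was analyzed by Pourghorban, Dorothy, Shishika, Von Moll and Maity \cite{circle}, using the Apollonius circle pursuit strategy of \cite{dorothy}. They count breaches through a negative binomial law and obtain the limiting capture fraction $1/(2-p)$, where $p$ is the probability that a capture is followed by another. We borrow their head-on engagement. They also state, with the proof omitted, that a related guarding angle decreases with the defender's radius \cite[Corollary 1]{circle}. A two-state calculation for Dubins vehicles, again with a circular target, is given in \cite{dubins}.

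The only earlier treatment of the conical bounds that we know is \cite{cone}. It describes the admissible engagements by trigonometric inequalities and critical times, defines the capture angle by maximizing an inverse trigonometric expression, treats early detection by a separate case analysis, and then computes the expected reward of a two-state chain. Two further steps are asserted there without proof. The first is that the capture probability always lies between its values at two specified points. The second is that bounds on this probability pass to the expected number of captures.

Two general ideas also precede our argument. Relaxing a nonconvex norm constraint and showing that nothing is lost is known in optimal control as lossless convexification; see, e.g., \cite{lossless}. Our summation identity is an elementary instance of the performance difference formulas for Markov systems; see, e.g., \cite{cao}.

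\subsection{Main Contributions}
We work under Assumptions~\ref{as:1} and~\ref{as:2} and with the game progression of \cite[Algorithm 1]{cone}.
\begin{itemize}
\item We replace the trigonometric analysis by one convex set containing the target center. The capture angle is then nonincreasing in the radius by scaling, and the extreme capture probabilities follow by a rotation.
\item We derive both bounds from one identity, without a coupling or a renewal argument.
\end{itemize}
These arguments include the two steps left unproved in \cite{cone}, and they invoke no lemma from the cited works. As in \cite{cone}, the bounds concern the stated progression, whose idealizations are listed in Remark~\ref{rem:model}. They are not bounds on the value of the unrestricted differential game.

\subsection{Organization}
Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:eng} and~\ref{sec:prob} contain the geometry. Section~\ref{sec:prog} states the game progression and checks its consistency. Section~\ref{sec:bounds} proves the bounds, and Section~\ref{sec:conc} concludes.

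\textit{Notation:} We write $\uvec(\theta)=[\cos\theta,\ \sin\theta]^\intercal$ and $\e=\uvec(0)$. The components of $\x$ are $\x[1]$ and $\x[2]$. Its polar angle is $\angle\x\in(-\pi,\pi]$, with $\angle\mathbf 0=0$.

\section{Problem Statement}\label{sec:problem}
Fix $\ro,\rt,\ra>0$, $0<\nu<1$ and $0<\Phi\le\pi/2$, and put $R=\ro+\rt$. The environment is the sector
\[
\mathcal R_E=\{\x:\|\x\|\le R,\ |\angle\x|\le\Phi\},
\]
and the target is its part with $\|\x\|\le\ro$. The $n$-th attacker enters at $R\uvec(\theta_n)$ when the previous game ends. The angle $\theta_n$ is uniform on $[-\Phi,\Phi]$ and independent of the past. With $S(N)$ the number of captures among the first $N$ attackers, define
\[
{\rm Percentage}(N)=100\,\frac{\EX[S(N)]}{N},
\]
and $J_\infty=\liminf_{N\to\infty}\EX[S(N)]/N$.

\subsection{Agents' Dynamics and Capabilities}
Both agents control their velocities directly. The speed limits are $1$ for the defender and $\nu$ for an attacker. The defender observes an attacker from the moment it enters. The attacker detects the defender only within distance $\ra$, and until then it heads for the origin at speed $\nu$.

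\subsection{Parametric Assumptions}
Let $\gamma=\nu/(1-\nu^2)$, $\beta=\nu\gamma$, and
\[
L=\ro+\gamma\ra,\qquad \rc=\ro+2\gamma\ra .
\]
The two assumptions of \cite{cone} are in force throughout.
\begin{assumption}\label{as:1}
$\rt\ge(1+2\gamma)\ra$, that is, $\rc+\ra\le R$.
\end{assumption}
\begin{assumption}\label{as:2}
$\rt\ge\nu\ro$, that is, $(1+\nu)\ro\le R$.
\end{assumption}

\subsection{Apollonius Circle}
To describe a single game, rotate the plane so that the attacker enters at $R\e$. An \emph{engagement} is a pair $(a,\vv)$ with $\ro\le a\le R$ and $\|\vv\|=\ra$. It places the attacker at $a\e$ and the defender at $a\e+\vv$ at time $(R-a)/\nu$. The points that the attacker can then reach no later than the defender form the \emph{Apollonius disc}, with center $a\e-\beta\vv$ and radius $\gamma\ra$.

\begin{definition}
An engagement is \emph{safe} if
\[
L\le\|a\e-\beta\vv\|\le R-\gamma\ra,
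\]
so that its disc lies between the radii $\ro$ and $R$. It is \emph{tight} if $\|a\e-\beta\vv\|=L$. It is \emph{reachable} from $\x$ if
\begin{equation}\label{eq:reach}
\nu\|a\e+\vv-\x\|\le R-a .
\end{equation}
\end{definition}
Tight engagements are safe, because $\rc\le R$.

For $0\le r\le\rc$, the \emph{capture angle} $\tm(r)$ is the largest $\theta\in[0,\pi]$ such that a safe engagement is reachable from $r\uvec(\theta)$. This is the angle used in \cite[Lemma 3]{cone}, where \eqref{eq:reach} is solved for $\theta$ by the law of cosines and the result is maximized over safe engagements.

\section{Engagement Configurations}\label{sec:eng}
The \emph{head-on} engagement has $\vv=-\ra\e$ and
\[
a=a_0\triangleq L-\beta\ra=\ro+\frac{\nu\ra}{1+\nu}.
\]
It is tight. It is reachable from $r\e$ for all $0\le r\le\rc$, since the two assumptions give
\begin{equation}\label{eq:headon}
\begin{aligned}
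\nu(a_0-\ra)&=(1+\nu)\ro-a_0\le R-a_0,\\
\nu(r+\ra-a_0)&\le\nu(R-a_0)\le R-a_0 .
\end{aligned}
\end{equation}
Thus $\tm(r)$ is a maximum over a nonempty compact set, and $\tm(0)=\pi$.

Put $m=L^2-\beta^2\ra^2>0$. For $\|\vv\|=\ra$ and $a>0$, squaring turns $\|a\e-\beta\vv\|\ge L$ into
\begin{equation}\label{eq:guard}
2\beta\,\vv[1]\le a-\frac{m}{a},
\end{equation}
with equality exactly in the tight case. We now allow $\vv$ to lie inside the sensing circle, and define
\[
\K=\{\x:\ \eqref{eq:reach},\eqref{eq:guard}\text{ hold for some }a>0,\ \|\vv\|\le\ra\}.
\]
The right side of \eqref{eq:guard} is concave in $a$, so all these constraints are convex in $(\x,a,\vv)$. Hence $\K$ is a projection of a convex set and is \emph{convex}. The relaxation loses nothing.

\begin{lemma}\label{lem:convex}
Let $\|\x\|\le\rc$. A safe engagement is reachable from $\x$ if and only if $\x\in\K$. In that case a tight engagement is reachable with no earlier detection.
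\end{lemma}
\begin{proof}
Necessity is immediate. Conversely, let $(a,\vv)$ witness $\x\in\K$, and let $\w=\x-R\e$ be the defender's initial position relative to the attacker. By Assumption~\ref{as:1},
\[
\w[1]\le-\ra\le\vv[1].
\]
Condition \eqref{eq:reach} says that $\vv-\w\in(R-a)B$, where $B$ is the disc with center $\e$ and radius $1/\nu$. Since $B$ is convex and contains $\mathbf 0$, this condition persists when $\vv$ moves toward $\w$ or $a$ decreases.

Replace $\vv$ by the first point of norm $\ra$ on the segment from $\w$ to $\vv$. This does not increase $\vv[1]$, so \eqref{eq:guard} persists. Next decrease $a$ until \eqref{eq:guard} is an equality, which is possible because $a-m/a\to-\infty$ as $a\downarrow0$. Now $\|a\e-\beta\vv\|=L$, so $a\ge L-\beta\ra>\ro$, and $(a,\vv)$ is a reachable tight engagement.

If the defender travels to it at constant velocity, its relative position runs along the segment from $\w$ to $\vv$. That segment meets the sensing disc only at $\vv$.
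\end{proof}

\begin{lemma}\label{lem:mono}
The function $\tm$ is nonincreasing on $[0,\rc]$.
\end{lemma}
\begin{proof}
The convex set $\K$ contains $\mathbf 0$ and $r\uvec(\tm(r))$. It therefore contains $r'\uvec(\tm(r))$ for $0\le r'\le r$. Lemma~\ref{lem:convex} gives $\tm(r')\ge\tm(r)$.
\end{proof}

\section{Capture Probability}\label{sec:prob}
Return to the fixed coordinates of the cone. For $r\le\rc$ and $|\theta|\le\Phi$, let $P(r\uvec(\theta))$ be the probability that an arrival angle falls within $\tm(r)$ of $\theta$. With $t=\tm(r)$,
\begin{equation}\label{eq:P}
P(r\uvec(\theta))=\frac{\min\{t,\Phi-\theta\}+\min\{t,\Phi+\theta\}}{2\Phi}.
\end{equation}
This expression is even and concave in $\theta$, and nondecreasing in $t$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:Pmono}
P(r\uvec(\theta))\text{ is nonincreasing in $r$ and in $|\theta|$.}
\end{equation}

The part of a tight Apollonius disc inside the environment has the form
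\[
\A(\varphi)=\{\x\in\mathcal R_E:\|\x-L\uvec(\varphi)\|\le\gamma\ra\}.
\]
The disc is tangent to the target exactly when $|\varphi|\le\Phi$. The constants of \cite[Section VII]{cone} are
\begin{equation}\label{eq:pq}
p^*=P(\rc\uvec(\Phi)),\qquad q^*=\inf_{\A(0)}P .
\end{equation}
By \eqref{eq:Pmono}, it makes no difference whether such an infimum is taken over the disc or only over its bounding circle.

\begin{lemma}\label{lem:range}
If $|\varphi|\le\Phi$, then $p^*\le\inf_{\A(\varphi)}P\le q^*$.
\end{lemma}
\begin{proof}
Points of $\A(\varphi)$ have norm at most $L+\gamma\ra=\rc$, so \eqref{eq:Pmono} gives the first inequality.

For the second, assume $\varphi\ge0$ by symmetry. Given $r\uvec(\theta)\in\A(0)$, put $\theta'=\min\{\varphi+|\theta|,\Phi\}$. Since $0\le\theta'-\varphi\le|\theta|$, the point $r\uvec(\theta')$ lies in $\A(\varphi)$. Since $\theta'\ge|\theta|$, we have $P(r\uvec(\theta'))\le P(r\uvec(\theta))$.
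\end{proof}

\section{Game Progression}\label{sec:prog}
Algorithm~\ref{alg} restates \cite[Algorithm 1]{cone} with the tangent engagements of \cite[Section IV-C]{cone}. There the defender selects its disc by a max-min rule. We allow any measurable rule based on the history so far, possibly randomized.

\begin{algorithm}
\caption{Progression of the defender's position}\label{alg}
\begin{algorithmic}[1]
\State $\x_0\gets\mathbf 0$
\For{$n=1,\dots,N$}
\If{$|\theta_n-\angle\x_{n-1}|\le\tm(\|\x_{n-1}\|)$}\Comment{Capture}
\State The defender selects $\varphi_n\in[-\Phi,\Phi]$
\State $\x_n\gets$ a minimizer of $P$ on $\A(\varphi_n)$
\Else\Comment{Breach and restart}
\State $\x_n\gets\mathbf 0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma confirms that the angular test in line 3 expresses reachability and that the minimizer in line 5 exists. It has no other role in the proof.

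\begin{lemma}\label{lem:test}
Let $0<r\le\rc$ and $|\theta|\le\pi$. A safe engagement with an attacker entering at $R\e$ is reachable from $r\uvec(\theta)$ if and only if $|\theta|\le\tm(r)$. Moreover, $P$ attains its infimum on every nonempty $\A(\varphi)$.
\end{lemma}
\begin{proof}
We show that $\x=r\uvec(\theta)$ is interior to $\K$ whenever $0\le\theta<\tm(r)$. With reflection and Lemma~\ref{lem:convex}, this proves the first claim. It also makes $\tm$ lower semicontinuous on $(0,\rc]$. Then $P$ is lower semicontinuous on the compact set $\A(\varphi)$, which proves the second claim.

Take a tight engagement $(a,\vv)$ reachable from $r\uvec(\tm(r))$. Put $\y=a\e+\vv$ and $\tau=(R-a)/\nu$. Reflecting $\vv$ if necessary, assume $\y[2]\ge0$. Since $a\le L+\beta\ra<R$, we have $r+\ra-a\le R-a<\tau$. It suffices to find $\y'$ with
\[
\|\y'-a\e\|=\ra,\quad \|\y'\|\le\|\y\|,\quad \|\y'-\x\|<\tau .
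\]
Indeed, the first two conditions give $\y'[1]\le\y[1]$, which preserves \eqref{eq:guard}, and the third makes \eqref{eq:reach} strict.

If $a\le\ra$, take $\y'=(a-\ra)\e$. If $a>\ra$ and $\angle\y\le\theta$, take $\y'=\y$, as the angular gap to $\y$ has strictly decreased. If $a>\ra$ and $\angle\y>\theta$, then $\|\y\|\uvec(\theta)$ is strictly inside the sensing circle and the origin is outside it. The circle therefore contains a point $\y'=s\uvec(\theta)$ with $a-\ra\le s<\|\y\|$. For this point, $s-r<\|\y\|-r\le\tau$ and $r-s\le r+\ra-a<\tau$.
\end{proof}

\begin{remark}\label{rem:model}
Algorithm~\ref{alg} inherits three idealizations from \cite{cone}. First, capture occurs exactly at the point chosen by the attacker. Second, $\tm$ ignores the side edges, and a disc tangent to the target is taken to be available whenever the test is passed. Near an edge, the tight engagement of Lemma~\ref{lem:convex} may have its center outside the cone. Third, a restart always brings the defender to the origin. Remarks~\ref{rem:tangent} and~\ref{rem:restart} examine the last two.
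\end{remark}

\section{Bounds on Capture Percentage}\label{sec:bounds}
For $z\in[0,1]$, consider the Markov chain with states $S_1$ (at the center) and $S_2$ (after a capture), started in $S_1$. A capture has probability $1$ in $S_1$ and $z$ in $S_2$. A capture leads to $S_2$ and a breach leads to $S_1$.

Let $\eta_n(z)$ be the distribution of the state in which game $n$ is played.\footnote{The wording of \cite{cone} attaches $\eta_n$ to the end of game $n$. The sum must begin with $\eta_1=[1,0]^\intercal$, since otherwise the upper bound at $N=1$ would read $1\le q^*$. The shifted lower bound follows from ours, because $u_{N+1}\le u_1=1$.} The chain captures its $n$-th attacker with probability $u_n=[1,z]\,\eta_n(z)\ge0$. A breach can only follow a capture, so
\begin{equation}\label{eq:u}
u_n+(1-z)u_{n-1}=1\quad(n\ge1),\qquad u_0=0 .
\end{equation}
Hence $u_n=(1-(z-1)^n)/(2-z)$, and
\begin{align*}
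F_N(z)&\triangleq\sum_{n=1}^N[1,z]\,\eta_n(z)\\
&=\frac{N}{2-z}+\frac{(1-z)\bigl(1-(z-1)^N\bigr)}{(2-z)^2}.
\end{align*}

\begin{theorem}[{\cite[Lemmas 4 and 5]{cone}}]\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let the game follow Algorithm~\ref{alg}, and let $p^*,q^*$ be as in \eqref{eq:pq}. For every $N\ge1$,
\[
100\,\frac{F_N(p^*)}{N}\le{\rm Percentage}(N)\le100\,\frac{F_N(q^*)}{N}.
\]
In particular, $1/(2-p^*)\le J_\infty\le1/(2-q^*)$.
\end{theorem}
\begin{proof}
Let $s_n$ be the probability that attacker $n$ is captured, with $s_0=0$. The first attacker is always captured, and so is every attacker that follows a breach, because $\tm(0)=\pi$. Given any history ending in a capture, the next capture has probability $P(\x_{n-1})$, which lies in $[p^*,q^*]$ by Lemma~\ref{lem:range}. Thus, for $n\ge1$,
\begin{equation}\label{eq:step}
(1-q^*)s_{n-1}\le1-s_n\le(1-p^*)s_{n-1}.
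\end{equation}
For any $z\in[0,1]$, insert \eqref{eq:u} and shift the index in the second term, using $s_0=u_0=0$:
\begin{align*}
\EX[S(N)]&=\sum_{n=1}^N s_n\bigl[u_{N+1-n}+(1-z)u_{N-n}\bigr]\\
&=\sum_{n=1}^N u_{N+1-n}\bigl[s_n+(1-z)s_{n-1}\bigr].
\end{align*}
By \eqref{eq:step}, the last bracket is at least $1$ for $z=p^*$ and at most $1$ for $z=q^*$. The weights $u_{N+1-n}$ are nonnegative and sum to $F_N(z)$. This gives both bounds, and letting $N\to\infty$ gives those on $J_\infty$.
\end{proof}

The two remarks below concern the scope of the theorem and are not part of its proof.

\begin{remark}[Tangency]\label{rem:tangent}
The lower bound uses only that captures occur in $\mathcal R_E$ within radius $\rc$. It therefore also holds for tight discs centered outside the cone. The upper bound can fail for such discs, so tangency to the target cannot be weakened to tightness.

To see this, take $\ro=1$, $\gamma\ra=4$, $R=9+\ra$ and $\Phi=\pi/6$, and let $\nu\to1$. Both assumptions hold, and $\ra\to0$, $\beta\ra\to4$, $m\to9$. In the limit, \eqref{eq:reach} reads $\|a\e-\x\|\le9-a$ with $a\ge1$, and its only solution of norm $9$ is $\x=9\e$. So $\tm(9)\to0$ and $q^*\le P(9\e)\to0$.

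For $\nu$ near $1$, both tight engagements with $a=\sqrt m$ and $\vv\perp\e$ are reachable from the origin. Their centers lie on opposite sides of the attacker's ray, at an angle tending to $\arctan(4/3)>\pi/4$. Hence the defender can always choose $|\varphi_1|>\pi/4$. This forces $\|\x_1\|\le r'$ for some $r'\in(1,9)$ independent of $\nu$. The disc of points that can reach the head-on engagement tends to $\{\|\x-\e\|\le8\}$, which has $r'\e$ in its interior. So $\tm(r')$ and $P(\x_1)$ stay bounded away from zero. For $\nu$ near $1$, it follows that
\[
\EX[S(2)]=1+\EX[P(\x_1)]>1+q^*=F_2(q^*).
\]
\end{remark}

\begin{remark}[Restart]\label{rem:restart}
Returning from radius $\rc$ to the origin during a breach requires $\nu\rc\le\rt$. This is assumed in \cite{circle}, but it does not follow from Assumptions~\ref{as:1} and~\ref{as:2}. Under the weaker condition $\nu L\le\rt$, Theorem~\ref{thm:main} remains true with line 7 replaced by a radial retreat at unit speed for time $\rt/\nu$, stopping at the origin. The retreat ends at a radius $r\le\rt/\nu-\ro$. As in \eqref{eq:headon}, this gives $\nu(r+|a_0-\ra|)\le R-a_0$. Hence $\tm(r)=\pi$, which is all that the proof uses about a restart. The values $\ro=6$, $\rt=8$, $\ra=1$, $\nu=0.85$ simulated in \cite{cone} satisfy the weaker condition, though not the stronger one.
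\end{remark}

\section{Conclusions}\label{sec:conc}
We proved the lower and upper capture bounds of \cite{cone} for its game progression and under its two parametric assumptions. Convexity makes the capture probability monotone, a rotation confines it to $[p^*,q^*]$ after each capture, and one summation turns this into bounds for every horizon. The last step uses only that a breach is followed by a sure capture and that the other conditional capture probabilities lie in a fixed interval. It applies unchanged to other environments and arrival laws with these two properties.

\end{document}
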